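# Every Similarity Model Can Provably Elicit a Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity model predicts whether two patterns share a class. Bao et al. (2022) showed that if the model is a product $h(x)h(x')$ with pairwise error $R$, then $h$ has classification error $\frac12-\frac12\sqrt{1-2R}$ up to label permutation. They left more flexible models open. We show that the same error is attainable from **any** similarity model. Given black-box access to a model with $c=1-2R>0$ and $n=\widetilde\Omega(c^{-2})$ further pairs, a polynomial-time algorithm returns a randomized classifier that meets their formula up to $\widetilde O(n^{-1}c^{-3/2})$. It uses no class labels and makes no assumption on the rank, definiteness or complexity of the model. Lower bounds show that the number of pairs and, for $c$ bounded away from one, the remainder are optimal up to logarithmic factors. At polynomially small failure probability, the remainder is optimal up to a constant. An excess risk bound for arbitrary classes of similarity models follows.

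## 1 Introduction

Similarity learning fits a predictor to pairs of patterns marked as similar or dissimilar. The predictor is often a step toward classification, so one wants to know how much classification accuracy a given pairwise accuracy guarantees.

Bao et al. (2022, Theorem 1) answered this for two classes and a product model. For every $h:\mathcal X\to\{\pm1\}$,

$$
R_{\rm clus}(h)=\frac12-\frac{\sqrt{1-2R_{\rm pair}(h\otimes h)}}2, \tag{1}
$$

where $(h\otimes h)(x,x')=h(x)h(x')$ and $R_{\rm clus}$ is the classification error up to label permutation. The product form is restrictive. It excludes general bilinear similarities, thresholded metrics, kernel machines on pairs, and networks that read both patterns jointly. It also makes training non-convex in general. Their conclusion lists more flexible similarity models as an open problem.

We remove the product assumption. A general model contains no designated classifier, and its predictions need not be transitive. Nevertheless, a classifier meeting (1) can be extracted from it with pairwise supervision alone, at a cost of order $1/n$ up to a logarithm (Section 3). We prove matching lower bounds and derive an excess risk bound for arbitrary model classes (Section 4).

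**Remark 1 (Scope).** As in Bao et al. (2022), there are two classes and the members of a pair are independent. We do not address their multi-class question. Our constants are not optimized, and we report no experiments.

**Related work.** Earlier results fall into three groups.

*(A) Models built from classifiers.* Identity (1) is the closest result. Zhang and Yan (2007), Hsu et al. (2019) and Nguyen et al. (2023) also build the similarity from pointwise predictors. So do Waida and Kanamori (2025), who estimate smooth boundaries under a different sampling model. Bao et al. (2018) and Shimada et al. (2021) estimate the pointwise risk directly from pairs, which requires unequal class priors.

*(B) Similarities as features.* Kernel alignment (Cristianini et al., 2002; Cortes et al., 2010) and good similarity functions (Balcan et al., 2008) yield classifiers that average similarities to landmarks. Bellet et al. (2012), Kar (2013) and Guo and Ying (2014) bound the risk of a downstream classifier by a hinge-type risk of the learned similarity. The downstream classifier is trained on class labels, with a statistical error of order $n^{-1/2}$.

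*(C) Rounding to a clustering.* Splitting the data by similarity to one pivot is a standard device in correlation clustering (Bansal et al., 2004). In our setting it guarantees error $R_{\rm pair}$, which is weaker than (1). Pasteris et al. (2018) relate similarity prediction to clustering on a finite set.

## 2 Problem setup

Let $(X,Y)$ have an unknown distribution on $\mathcal X\times\{\pm1\}$. Put $g(x)=\mathbb E[Y\mid X=x]$ and $\langle u,v\rangle=\mathbb E[u(X)v(X)]$. All functions are measurable, and $\operatorname{clip}$ is the projection onto $[-1,1]$. The letter $C$ denotes universal constants.

**Binary classification.** A classifier is a map $h:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+h(x))/2$. Its pointwise and clustering errors are

$$
R_{\rm point}(h)=\frac{1-\langle g,h\rangle}2,\qquad
R_{\rm clus}(h)=\min_{\pm}R_{\rm point}(\pm h)=\frac{1-|\langle g,h\rangle|}2 .
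$$

**Similarity learning.** A pair is a triple $(X,X',T)$, where $(X',Y')$ is an independent copy of $(X,Y)$ and $T=YY'$. Thus $\mathbb E[T\mid X,X']=g(X)g(X')$.

A similarity model is any map $s:\mathcal X^2\to[-1,1]$, read as a randomized predictor of $T$. Its error probability is $R_{\rm pair}(s)$, and its *advantage* is

$$
c=1-2R_{\rm pair}(s)=\mathbb E[s(X,X')g(X)g(X')].
$$

Symmetrizing $s$ leaves $c$ unchanged, so we take $s$ to be symmetric.

**Remark 2 (Deterministic boundaries).** Draw a single threshold $\zeta$ uniformly from $[-1,1]$. Since $\mathbb E_\zeta\operatorname{sign}(h-\zeta)=h$, Jensen's inequality gives $\mathbb E_\zeta R_{\rm clus}(\operatorname{sign}(h-\zeta))\le R_{\rm clus}(h)$. Our upper bounds therefore also hold for a $\{\pm1\}$-valued classifier, on average over $\zeta$.

## 3 Learning a binary classifier from an arbitrary similarity model

All proofs are in Appendix A.

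### 3.1 Connection between general similarity models and classification

We begin at the population level. Let $v(x)=\mathbb E[Y's(x,X')]$, the label-weighted mean similarity used in the works of group (B).

**Proposition 1.** *If $c>0$, then either some landmark function $h=s(\cdot,x_0)$ or the function $h=v/\sqrt c$ is a classifier with*
$$
R_{\rm clus}(h)\le\frac12-\frac{\sqrt{1-2R_{\rm pair}(s)}}2 .
$$
*If $s=h_0\otimes h_0$ with $h_0$ taking values in $\{\pm1\}$, all these functions equal $\pm h_0$ and equality holds.*

The right-hand side cannot be lowered, because it is the Bayes error when $g\equiv\sqrt c$ and $s\equiv1$.

Proposition 1 is elementary, but its classifier depends on the unknown distribution. Estimating and clipping $v$, or comparing landmarks on a validation set, incurs errors of order $n^{-1/2}$ even with class labels. Our main result attains the faster rate $n^{-1}$ with pairs alone.

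**Theorem 1.** *Let $n\ge2$, $\delta\in(0,1)$ and $L=\log(8n^2/\delta)$. The algorithm of Section 3.2 receives $\delta$, black-box access to $s$, and $n$ independent pairs. For every distribution and every $s$ with advantage $c>0$, if*
$$
n\ge C\,\frac{L\log(2/c)}{c^2},
$$
*then with probability at least $1-\delta$ its output satisfies*
$$
R_{\rm clus}(\hat h)\le\frac12-\frac{\sqrt{1-2R_{\rm pair}(s)}}2+\frac{CL}{n\,c^{3/2}}. \tag{2}
$$
*Training takes $O(n^2)$ evaluations of $s$ and $O(n^3)$ arithmetic operations. A prediction takes $O(n)$ of each.*

### 3.2 Extracting the classifier with only pairwise supervision

Each of the following steps has its own $\lfloor n/3\rfloor$ pairs.

**Step 0: estimate the advantage.** Let $\gamma$ be half the sample mean of $Ts(X,X')$.

**Step 1: break the symmetry between the classes.** Set
$$
\varepsilon=\gamma/100,\qquad r=\lceil2L/\varepsilon^2\rceil,\qquad K=\lceil\log_2(2/\gamma)\rceil,
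$$
and take disjoint batches $\mathfrak D_0,\dots,\mathfrak D_{K+1}$ of $r$ pairs. For the first member $x_0$ of each pair in $\mathfrak D_0$, start from $u_0=s(\cdot,x_0)$ and compute

$$
u_k(x)=\operatorname{clip}\Big(\frac4{\gamma r}\sum_{(X,X',T)\in\mathfrak D_k}T\,u_{k-1}(X')\,s(x,X)\Big),\qquad k=1,\dots,K .
$$

Among these $r(K+1)$ functions, let $u$ maximize the sample mean of $Tu(X)u(X')$ on $\mathfrak D_{K+1}$.

**Step 2: refine.** Turn each pair into an example $(X,Z)$ with $Z=Tu(X')$. An *update with parameter* $\lambda\in(0,1]$ takes a classifier $h$ and two fresh examples $(X,Z)$ and $(\tilde X,\tilde Z)$. With
$$
w(x)=\frac{\lambda}{1+\lambda-|h(x)|},\qquad p=wh,\qquad D=s-h\otimes h,\qquad\eta=\frac\lambda{256},
$$
it computes
$$
\begin{aligned}
\phi(x)&=D(x,X)\,\frac{w(X)Z+w(x)p(X)}{w(x)+w(X)}-\lambda h(x),\\
\mu&=1+\tfrac16\big(\tilde Z-p(\tilde X)\big)\phi(\tilde X),\\
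h^+&=\operatorname{clip}(h+\eta\mu\phi).
\end{aligned}\tag{3}
$$

Start from $h=0$ and put $\tau=\gamma/4$. Epoch $k=0,1,\dots$ performs $N_k$ updates with parameter $\lambda_k$, where
$$
\lambda_k=\frac{\tau}{5\cdot2^kL},\qquad N_k=\Big\lceil\frac{5120}{\lambda_k\tau}\Big\rceil .
$$
Return the classifier at the end of the last complete epoch. If $\gamma\le0$, or if there are too few pairs for Step 1 or for epoch 0, return $0$.

Step 1 is a clipped version of the noisy power method (Hardt and Price, 2014). The label $Tu(X')$ extends the choice $u\equiv1$ that underlies Shimada et al. (2021). The epochs follow the doubling scheme of Hazan and Kale (2014).

Update (3) is modeled on the rule of Oja (1982). The plain direction $Z\,D(\cdot,X)$ has the drift we need, but it pushes $h$ out of $[-1,1]$, and clipping can undo the progress. We measure this damage with a logarithmic barrier, a device familiar from online learning (Abernethy et al., 2008). The weights in $\phi$ are designed to produce an extra drift that pays for the barrier's curvature. The multiplier $\mu$ produces a second extra drift that pays for the variance of the step.

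### 3.3 Determining the sign of the classifier

The class assignment rule of Bao et al. (2022, Theorem 2 and Lemma 3) applies to our output. With $\pi_+=\Pr(Y=1)$, we have $\mathbb E[Th(X)]=(2\pi_+-1)\langle g,h\rangle$. Suppose that $\pi_+\ne\frac12$ and the majority class is known. By Hoeffding's inequality, the sample mean over $n'$ fresh pairs then identifies the better of $\pm h$, except with probability at most $\exp(-n'(2\pi_+-1)^2\langle g,h\rangle^2/2)$. Theorem 1 itself allows $\pi_+=\frac12$.

### 3.4 Comparison with existing guarantees

| Method | Similarity model | Supervision for extraction | Error guarantee | Remainder |
|---|---|---|---|---|
| **Theorem 1** | arbitrary | pairs | $(1-\sqrt c)/2$ | $\widetilde O(n^{-1})$ |
| Bao et al. (2022) | product | none | $(1-\sqrt c)/2$ | none |
| Random pivot | arbitrary | none | $(1-c)/2$ on average | none |
| Bellet et al. (2012); Guo and Ying (2014) | bilinear | class labels | hinge-type similarity risk | $O(n^{-1/2})$ |

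The pivot bound follows from $\mathbb E|v(X)|\ge c$. At pairwise error $0.42$ it guarantees error $0.42$, whereas (2) tends to $0.30$. The last row uses a margin-based measure of quality, so it neither implies nor follows from (2).

## 4 Sample complexity and excess risk analysis

### 4.1 Analysis of the extraction

Step 1 recovers a constant fraction of the target correlation $\sqrt c$.

**Lemma 1.** *Fix $0<\gamma\le c$ with $r(K+2)\le\lfloor n/3\rfloor$. With probability at least $1-5ne^{-L}$, Step 1 returns $u$ with $\langle g,u\rangle^2\ge\gamma/10$.*

For Step 2, consider any i.i.d. examples $(X,Z)$ with $|Z|\le1$. Let $f(x)=\mathbb E[Z\mid X=x]$, and suppose that $\mathbb E[s(X,X')f(X)f(X')]=a^2$ with $a>0$. Define a barrier $B$ and a potential $J$ by $B(0)=0$ and

$$
B'(z)=\begin{cases}\dfrac{\lambda z}{1+\lambda-|z|},&|z|\le1,\\[2mm] \operatorname{sign}z,&|z|>1,\end{cases}
\qquad J(h)=\langle f,h\rangle-\mathbb E\,B(h(X)).
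$$

The next lemma is the core of the argument. It says that $J$ tends to increase as long as the magnitude of the correlation is below $a-3\lambda$.

**Lemma 2.** *For every classifier $h$, with $t=\langle f,h\rangle$, update (3) satisfies*
$$
\mathbb E\exp\Big(-\frac{J(h^+)-J(h)}{48\eta}\Big)\le\exp\Big(-\frac{a^2-(|t|+3\lambda)^2}{96}\Big).
$$

**Lemma 3.** *Let $h_0,\dots,h_N$ be successive iterates of (3), and put $t_j=\langle f,h_j\rangle$ and $b=\lambda L$. Assume*
$$
L\ge\max\{3,\log(1+1/\lambda)\},\qquad a\ge4b,\qquad t_0\ge0,\qquad N\ge\frac{2(a-t_0)}{\eta ab}.
$$
*Then $t_N\ge a-5b$ with probability at least $1-N^2e^{-L}$.*

Theorem 1 follows by combining Lemmas 1 and 3.

### 4.2 Optimality

The lower bounds hold for every procedure that maps $n$ pairs to a classifier $\hat h$. The procedure may be randomized and may know $s$, $c$ and the distribution of $X$.

**Theorem 2.** *Fix $c\in(0,1)$ and such a procedure. In each case below, there are a $\{\pm1\}$-valued model $s$ and a distribution under which $s$ has advantage exactly $c$ and the stated bound holds.*

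*(a) Let $0<\delta<\frac14$, $\Lambda=\log\frac1{4\delta}$ and $n\ge\Lambda/((1-c)c^2)$. With probability at least $\delta$,*
$$
R_{\rm clus}(\hat h)\ge\frac{1-\sqrt c}2+\frac{(1-c)\Lambda}{128\,n\,c^{3/2}} .
$$

*(b) Let $n\ge0$ and $2(n+1)c^2\le1$. Then*
$$
\mathbb E R_{\rm clus}(\hat h)\ge\frac12-3c\,(n+1)^{1/4}.
$$

By (a), the remainder in (2) is optimal up to a constant when $c$ is bounded away from one and $\delta\le1/n$. By (b), obtaining any fixed fraction of the gain $\sqrt c/2$ requires $\Omega(c^{-2})$ pairs as $c\to0$. The case $n=0$ shows that (1) cannot be extended to general models without further supervision.

### 4.3 Excess risk

Let $R^*$ be the Bayes error and put $\theta=1-2R^*=\mathbb E|g(X)|$. Let $\mathcal F$ be any class of scores $F:\mathcal X^2\to[-C_b,C_b]$, with Rademacher complexity
$$
\mathfrak R_m(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_iF(X_i,X_i').
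$$
Let $\ell\ge0$ be a classification-calibrated margin loss that is $\rho$-Lipschitz and at most $C_\ell$ on $[-C_b,C_b]$. Write $R^\ell(F)=\mathbb E\,\ell(TF(X,X'))$.

By Bartlett et al. (2006, Theorem 1), there is a strictly increasing $\psi$ on $[0,1]$ with $\psi(0)=0$ such that, in any binary problem, $\psi$ of the excess error is at most the excess $\ell$-risk. Put $\psi^{-1}(z)=\sup\{y\in[0,1]:\psi(y)\le z\}$ and

$$
\mathcal E=\psi^{-1}\Big(\inf_{F\in\mathcal F}R^\ell(F)-\inf_{F}R^\ell(F)+4\rho\,\mathfrak R_m(\mathcal F)+C_\ell\sqrt{\tfrac{2\log(2/\delta)}m}\Big),
$$
where the second infimum is over all measurable scores.

**Theorem 3.** *Let $\hat F$ minimize the empirical $\ell$-risk over $\mathcal F$ on $m$ pairs. Apply our algorithm to $\operatorname{sign}\hat F$ with $n\ge2$ fresh pairs. With probability at least $1-2\delta$,*
$$
R_{\rm clus}(\hat h)-R^*\le\sqrt{\mathcal E/2}+C\Big(\frac{L\log n}n\Big)^{1/4}.
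$$
*If moreover $\theta>0$, $\mathcal E\le\theta^2/4$ and $n\ge CL\theta^{-4}\log(2/\theta)$, then with the same probability,*
$$
R_{\rm clus}(\hat h)-R^*\le\frac{\mathcal E}\theta+\frac{CL}{n\theta^3}.
$$

**Discussion.** The term $\sqrt{\mathcal E/2}$ has the form obtained by Bao et al. (2022, Lemma 2) for product classes. Here $\mathcal F$ is unrestricted. It can, for instance, be a ball in a kernel space on pairs, for which training with a convex loss is a convex problem.

The second bound is linear in $\mathcal E$. Take the hinge loss, zero approximation error and $\mathfrak R_m(\mathcal F)=O(m^{-1/2})$. Every fixed distribution with $R^*<\frac12$ then has excess risk $O_p(m^{-1/2})$, compared with the rate $O_p(m^{-1/4})$ stated there. For product classes this sharpening can also be read off from (1). Theorem 1 extends it to all classes at the cost of only $O(\sqrt m\log m)$ further pairs.

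## 5 Conclusion

The relation between pairwise error and classification error found by Bao et al. (2022) does not depend on a product model. Every similarity model yields a classifier that meets it up to an essentially optimal remainder of order $1/n$, using pairwise supervision alone. It remains open to remove the logarithmic gap in the number of pairs and to treat dependent pairs.

## Appendix A: Proofs

We use two standard bounds on the mean of $r$ i.i.d. variables in $[-1,1]$ with variance at most $\sigma^2$. Each holds with probability at least $1-2e^{-L}$.

- **Hoeffding:** the deviation from the expectation is at most $\sqrt{2L/r}$.
- **Bernstein:** the deviation is at most $\sigma\sqrt{2L/r}+4L/(3r)$.

### A.1 Proof of Proposition 1

We have $\langle g,s(\cdot,x_0)\rangle=v(x_0)$ and $\langle g,v\rangle=c$. If $|v(x_0)|\ge\sqrt c$ for some $x_0$, take $h=s(\cdot,x_0)$. Otherwise $h=v/\sqrt c$ takes values in $[-1,1]$ and has $\langle g,h\rangle=\sqrt c$.

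For a product model, $v=\langle g,h_0\rangle h_0$ and $c=\langle g,h_0\rangle^2$, which gives the last claim. ∎

### A.2 Proof of Lemma 1

*The best landmark.* Let $M$ be the largest value of $|v(x_0)|$ over the $r$ landmarks. Put $z=\sup\{y:\Pr(|v(X)|\ge y)\ge\varepsilon^2\}$. Then
$$
\Pr(|v(X)|\ge z)\ge\varepsilon^2\ge\Pr(|v(X)|>z).
$$
Hence $M\ge z$ except with probability $(1-\varepsilon^2)^r\le e^{-L}$. Fix $\mathfrak D_0$ with $M\ge z$, so that $\{|v|>M\}$ has mass at most $\varepsilon^2$. Since $\gamma\le c\le\mathbb E|v|\le M+\varepsilon^2$, we get
$$
M\ge\gamma/2\ge\varepsilon,\qquad \mathbb E v^2\le M^2+\varepsilon^2\le2M^2 .
$$
Follow the sequence $u_k$ started at a maximizing landmark, and write $t_k=\langle g,u_k\rangle$. Then $|t_0|=M$.

*One round.* Condition on the batches before $\mathfrak D_k$, and suppose that $t=t_{k-1}$ satisfies
$$
M\le|t|\le\frac{\gamma}{8M}. \tag{4}
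$$
Let $\hat v(x)=\frac1r\sum_{\mathfrak D_k}Tu_{k-1}(X')s(x,X)$, so that $u_k=\operatorname{clip}(4\hat v/\gamma)$.

The quantity $\langle g,\hat v\rangle$ is the sample mean of $Tu_{k-1}(X')v(X)$, which has expectation $tc$ and variance at most $2M^2$. By Bernstein's inequality, except with probability $2e^{-L}$,
$$
|\langle g,\hat v\rangle-tc|\le\sqrt2M\varepsilon+\tfrac23\varepsilon^2\le3M\varepsilon .
$$

For each $x$ we have $\mathbb E\hat v(x)=tv(x)$. By Hoeffding's inequality and Fubini's theorem, the set $\{|\hat v-tv|>\varepsilon\}$ has expected mass at most $2e^{-L}$. By Markov's inequality, its mass is at most $\varepsilon^2$ except with probability $2e^{-L}/\varepsilon^2\le re^{-L}$.

Outside this set and $\{|v|>M\}$, we have $|\hat v|\le|t|M+\varepsilon\le\gamma/4$, so no clipping occurs. The two sets have total mass at most $2\varepsilon^2$, and on them clipping changes a value by at most $4/\gamma$. Since $\varepsilon\le M\le|t|$,
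$$
|t_k|\ge\frac4\gamma\big(|t|c-3M\varepsilon-2\varepsilon^2\big)\ge\frac4\gamma|t|(\gamma-5\varepsilon)\ge2|t| .
$$

*Conclusion.* Outside the failure events, $|t_k|$ at least doubles as long as (4) holds. If (4) holds in all $K$ rounds, then $|t_K|\ge2^KM\ge1$. Otherwise some $k$ has both $|t_k|\ge M$ and $|t_k|>\gamma/(8M)$. In either case some candidate has $t_k^2\ge\gamma/8$.

The validation score of a candidate $u'$ has expectation $\langle g,u'\rangle^2$. All scores are within $\varepsilon$ of their expectations except with probability $2r(K+1)e^{-L}$. The selected $u$ then satisfies $\langle g,u\rangle^2\ge\gamma/8-2\varepsilon\ge\gamma/10$.

The total failure probability is at most
$$
[1+K(r+2)+2r(K+1)]e^{-L}\le5r(K+2)e^{-L}\le5ne^{-L}. \qquad ∎
$$

### A.3 Proof of Lemma 2

*Elementary bounds.* The definition of $w$ gives
$$
|p|\le w\le1,\qquad w(1-h^2)\le2w(1-|h|)\le2\lambda . \tag{5}
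$$
Let $Q(x)$ be the fraction in the definition of $\phi$. By (5), $|Q(x)|\le1$ and $|Q(x)|\le2w(X)/(w(x)+w(X))$. The second bound and the AM–GM inequality give
$$
w(x)^2Q(x)^2\le w(x)w(X). \tag{6}
$$
Since $|D|\le2$, we have $|\phi|\le3$, and hence $0\le\mu\le2$.

Define the random variables
$$
G=\langle f-p,\phi\rangle\in[-6,6],\qquad V=\langle w^2,\phi^2\rangle\in[0,9].
$$
They depend only on the first example $(X,Z)$. Below, $\iint$ integrates $x$ and $x'$ independently against the law of $X$, and a prime denotes evaluation at $x'$. Put $\Sigma=\iint ww'D^2$ and $W=\mathbb E\,w(X)$. By (6),
$$
\mathbb EV\le2\Sigma+2\lambda^2 . \tag{7}
$$

*The change in potential.* The function $B'$ is Lipschitz, and $B'(h)=p$. Moreover,
$$
B''(z)=\frac{\lambda(1+\lambda)}{(1+\lambda-|z|)^2}\quad\text{for }|z|<1,\qquad B''(z)=0\quad\text{for }|z|>1 .
$$
Fix $x$ and let $d=\eta\mu\phi(x)$, so that $|d|\le6\eta\le\lambda/2$. For $z$ between $h(x)$ and $h(x)+d$, we have $1+\lambda-|z|\ge\frac12(1+\lambda-|h(x)|)$. Thus $B''\le8w(x)^2/\lambda$ almost everywhere on that interval, and
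$$
B(h(x)+d)\le B(h(x))+p(x)d+4w(x)^2d^2/\lambda .
$$
Clipping $z$ cannot decrease $f(x)z-B(z)$, because $|f|\le1$ and $B'(z)=\operatorname{sign}z$ outside $[-1,1]$. Integrating over $x$ and using $4\eta\mu^2/\lambda\le1/16$, we obtain
$$
J(h^+)-J(h)\ge\eta U,\qquad U=\mu G-V/16 . \tag{8}
$$

*The drift.* Taking the expectation over $(X,Z)$ gives
$$
\mathbb EG=\iint D\,(f-p)\,\frac{w'f'+wp'}{w+w'}-\lambda t+\lambda\langle p,h\rangle .
$$
The kernel $D$ is symmetric, and
$$
(f-p)(w'f'+wp')+(f'-p')(wf+w'p)=(w+w')(ff'-pp').
$$
Hence the double integral equals
$$
\tfrac12\iint D(ff'-pp')=\tfrac12(a^2-t^2)-\tfrac12\iint Dpp'.
$$

Put $y=hh'$. Using $s^2\le1$, the bound $1-y^2\le(1-h^2)+(1-h'^2)$, and (5), we get
$$
-2Dpp'=2ww'y(y-s)=ww'(D^2+y^2-s^2)\ge ww'D^2-2\lambda(w+w').
$$
So $-\frac12\iint Dpp'\ge\Sigma/4-\lambda W$. Also $\langle p,h\rangle=\mathbb E[wh^2]\ge W-2\lambda$ by (5). The terms in $W$ cancel, leaving
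$$
\mathbb EG\ge\tfrac12(a^2-t^2)+\tfrac14\Sigma-\lambda t-2\lambda^2 .
$$
Subtracting one eighth of (7) cancels $\Sigma$ as well:
$$
\mathbb EG-\tfrac18\mathbb EV\ge\tfrac12(a^2-t^2)-\lambda t-\tfrac94\lambda^2\ge\tfrac12\big[a^2-(|t|+3\lambda)^2\big]. \tag{9}
$$

*The exponential moment.* The second example is independent of the first, so $\mathbb E[\mu\mid X,Z]=1+G/6$. Therefore
$$
\mathbb EU=\mathbb EG+\tfrac16\mathbb EG^2-\tfrac1{16}\mathbb EV .
$$
We also have $|U|\le13$ and $U^2\le8G^2+V^2/128\le8G^2+V$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$
\mathbb Ee^{-U/48}\le1-\tfrac1{48}\Big(\mathbb EU-\tfrac1{48}\mathbb EU^2\Big)\le1-\tfrac1{48}\Big(\mathbb EG-\tfrac18\mathbb EV\Big),
$$
where the terms in $G^2$ have cancelled. The lemma follows from (8), (9) and $1-z\le e^{-z}$. ∎

### A.4 Proof of Lemma 3

Let $\Delta_k=a^2-(|t_k|+3\lambda)^2$. For $i<j$, repeated conditioning and Lemma 2 give
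$$
\mathbb E\exp\Big(-\frac{J(h_j)-J(h_i)}{48\eta}+\frac1{96}\sum_{k=i}^{j-1}\Delta_k\Big)\le1 .
$$
By Markov's inequality and a union bound, with probability at least $1-N^2e^{-L}$,
$$
J(h_j)-J(h_i)\ge\frac\eta2\sum_{k=i}^{j-1}\Delta_k-48\eta L\qquad\text{for all }0\le i<j\le N .
$$
On $[-1,1]$ we have $0\le B\le\lambda\log(1+1/\lambda)\le b$, so $t_k-b\le J(h_k)\le t_k$. Also $48\eta L\le b$ and $3\lambda\le b$. On the event above, therefore,
$$
t_j\ge t_i-2b+\frac\eta2\sum_{k=i}^{j-1}\big[a^2-(|t_k|+b)^2\big]\qquad\text{for all }i\le j. \tag{10}
$$

If $t_N>a-2b$, we are done. Otherwise, let $i$ be the smallest index such that $t_k\le a-2b$ for all $k\in\{i,\dots,N\}$. An update changes the correlation by at most $6\eta\le b$. So either $i=0$ or $t_i\ge a-3b$, and in both cases $t_i\ge0$.

We claim that
$$
t_j\ge t_i-2b+\tfrac12(j-i)\eta ab\qquad\text{for }i\le j\le N .
$$
This is clear for $j=i$. Suppose it holds for $i\le k<j$. Then $-2b\le t_k\le a-2b$ for these $k$, and $a\ge4b$ gives $|t_k|\le a-2b$. Each summand in (10) is then at least $a^2-(a-b)^2\ge ab$, which proves the claim for $j$.

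If $i>0$, the claim gives $t_N\ge a-5b$. If $i=0$, the assumption on $N$ gives $t_N\ge a-2b$. ∎

### A.5 Proof of Theorem 1

Take $C$ large enough. By Hoeffding's inequality, the sample mean in Step 0 is within $c/2$ of $c$ except with probability $2e^{-L}$. Then $c/4\le\gamma\le c$, and the assumption on $n$ provides enough pairs for Step 1 and for epoch 0. By Lemma 1, $\beta=\langle g,u\rangle$ satisfies $\beta^2\ge\gamma/10$ except with probability $5ne^{-L}$.

Condition on such outcomes of Steps 0 and 1. The examples of Step 2 are i.i.d., with
$$
f=\beta g,\qquad a=|\beta|\sqrt c\ge\gamma/\sqrt{10}\ge\tau .
$$
In epoch $k$, put $b_k=\lambda_kL=2^{-k}\tau/5$ and $\eta_k=\lambda_k/256$. Then $a\ge5b_k$ and $N_k\ge20/(\eta_k\tau)$. A complete epoch has $1/\lambda_k\le N_k\le n$, so the condition on $L$ in Lemma 3 holds.

We show by induction that, outside the failure events of Lemma 3, epoch $k$ ends with correlation at least $a-5b_k\ge0$.

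- Epoch 0 starts at $t_0=0$, and Lemma 3 requires $2/(\eta_0b_0)=10/(\eta_0\tau)$ updates.
- Epoch $k\ge1$ starts with $t_0\ge0$ and $a-t_0\le10b_k$, and Lemma 3 requires at most $20/(\eta_ka)$ updates.

In both cases $N_k$ suffices. These failure events have total probability at most $\sum_kN_k^2e^{-L}\le n^2e^{-L}$.

Let $k$ be the last complete epoch. Then $\lfloor n/3\rfloor<2\sum_{j\le k+1}N_j\le C2^kL/\tau^2$, so $5b_k\le CL/(n\tau)$. Consequently,
$$
|\langle g,\hat h\rangle|\ge\frac{\langle f,\hat h\rangle}{|\beta|}\ge\sqrt c-\frac{CL}{n\tau|\beta|}.
$$
Since $\tau\ge c/16$ and $|\beta|\ge\sqrt{c/40}$, this proves (2). The overall failure probability is at most $(2+5n+n^2)e^{-L}\le\delta$.

For the running time, tabulate $s$ on the $2n$ observed patterns. In Step 1, each of at most $n$ candidates is evaluated at $O(n)$ patterns, at cost $O(n)$ per value. Step 2 maintains $h$ on the observed patterns at cost $O(n)$ per update. To predict at a new $x$, replay (3) using the stored values of $X$, $Z$, $h(X)$ and $\mu$. ∎

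### A.6 Proof of Theorem 2

**(a)** Put $q=(1-c)/2$. Let $\mathcal X=\{1,2,3\}$ have masses $\frac{1-q}2,\frac{1-q}2,q$. Let $s=1$ everywhere, except that $s(2,3)=s(3,2)=-1$. Define
$$
\varepsilon=\sqrt{\frac{\Lambda}{16nqc}},\qquad A=\sqrt{c-q^2\varepsilon^2},\qquad\alpha=\frac A{1-q},\qquad g_\pm=(\alpha,\alpha,\pm\varepsilon).
$$
The assumption on $n$ gives $\varepsilon^2\le c/8$, so $A$ is well defined and $q\varepsilon\le A$. Also $\alpha\le2\sqrt c/(1+c)\le1$, so $g_\pm$ are valid regression functions. The cross terms between $\{1,2\}$ and $3$ cancel, so $s$ has advantage $A^2+q^2\varepsilon^2=c$ under both.

For every classifier $h$,
$$
\langle g_\pm,h\rangle=A\,\frac{h(1)+h(2)}2\pm q\varepsilon h(3).
$$
Since $\min_\pm|y\pm z|=\big||y|-|z|\big|$, at least one of these correlations has absolute value at most $A$. For that sign,
$$
R_{\rm clus}(h)-\frac{1-\sqrt c}2\ge\frac{\sqrt c-A}2\ge\frac{q^2\varepsilon^2}{4\sqrt c}=\frac{(1-c)\Lambda}{128\,nc^{3/2}} . \tag{11}
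$$

The two laws of a pair differ only when exactly one pattern equals $3$. In that case $T$ has mean $\pm y$, where $y=\alpha\varepsilon\le\frac12$. The Kullback–Leibler divergence per pair is therefore
$$
2q(1-q)\,y\log\frac{1+y}{1-y}\le8q(1-q)\alpha^2\varepsilon^2\le16qc\,\varepsilon^2=\frac\Lambda n .
$$
The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $P_+(E)+P_-(E^c)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ for every event $E$. Apply it to the laws of $\hat h$, with $E=\{|\langle g_+,\hat h\rangle|\le A\}$. The sum is at least $\frac12e^{-\Lambda}=2\delta$. Thus (11) holds for $\hat h$ with probability at least $\delta$ under one of the two distributions.

**(b)** Let $k$ be the largest odd integer not exceeding $1/(2(n+1)c^2)$. Then $k\ge1/(6(n+1)c^2)$. Let $X$ be uniform on $\{\pm1\}^k$ and $s(x,x')=\operatorname{sign}(x^\top x')$.

The sharp Khinchin inequality (Szarek, 1976) gives $\mathbb E|\sum_{i\le k}\sigma_i|\ge\sqrt{k/2}$ for independent uniform signs. By symmetry among the coordinates,
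$$
\iota:=\mathbb E[X_jX_j's(X,X')]=\frac1k\,\mathbb E\Big|\sum_{i\le k}\sigma_i\Big|\ge\frac1{\sqrt{2k}} .
$$
Put $g_j(x)=\alpha x_j$, where $\alpha=\sqrt{c/\iota}$. Then $\alpha^2\le c\sqrt{2k}\le(n+1)^{-1/2}$, and $s$ has advantage $c$ under every $g_j$.

Let $P_0$ be the law of the sample when $g=0$. The likelihood ratio of the sample under $g_j$ with respect to $P_0$ is the product of $1+Tg_j(X)g_j(X')$ over the pairs. Its second moment under $P_0$ is $(1+\alpha^4)^n\le e$. Bessel's inequality gives $\sum_j\langle g_j,h\rangle^2\le\alpha^2$ for every classifier $h$. By the Cauchy–Schwarz inequality,
$$
\frac1k\sum_j\mathbb E_j|\langle g_j,\hat h\rangle|\le\Big(\frac ek\sum_j\mathbb E_0\langle g_j,\hat h\rangle^2\Big)^{1/2}\le\alpha\sqrt{\frac ek}\le\sqrt{6e}\;c\,(n+1)^{1/4}.
$$
Since $\sqrt{6e}/2<3$, some $j$ satisfies the claimed bound. ∎

### A.7 Proof of Theorem 3

The Bayes error for predicting $T$ from $(X,X')$ is $\frac12(1-\mathbb E|g(X)g(X')|)=\frac12(1-\theta^2)$.

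By the Rademacher bound and the contraction lemma (Mohri et al., 2018), each one-sided uniform deviation of the empirical $\ell$-risk over $\mathcal F$ is at most
$$
2\rho\,\mathfrak R_m(\mathcal F)+C_\ell\sqrt{\log(2/\delta)/(2m)}
$$
with probability at least $1-\delta/2$. Adding the two deviations and using the property of $\psi$, the excess pairwise error of $\operatorname{sign}\hat F$ is at most $\mathcal E$ with probability at least $1-\delta$. Equivalently, its advantage satisfies $c\ge\theta^2-2\mathcal E$. Condition on such a training sample.

*First bound.* Let $c_+=\max\{c,0\}$ and $c_0=C'\sqrt{L\log n/n}$ for a large universal constant $C'$. If $c\ge c_0$, then $\log(2/c)\le2\log n$, so Theorem 1 applies and its remainder is at most $\sqrt{c_0}$. If $c<c_0$, use $R_{\rm clus}\le\frac12$. In both cases, with probability at least $1-\delta$,
$$
R_{\rm clus}(\hat h)-R^*\le\frac{\theta-\sqrt{c_+}}2+\sqrt{c_0}\le\sqrt{\mathcal E/2}+\sqrt{c_0}.
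$$

*Second bound.* The additional assumptions give $c\ge\theta^2/2$. Theorem 1 then applies with remainder at most $CL/(n\theta^3)$, and
$$
\frac{\theta-\sqrt c}2=\frac{\theta^2-c}{2(\theta+\sqrt c)}\le\frac{\mathcal E}\theta . \qquad ∎
$$
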